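# Decision making with individual objectives: tight limits of the scenario approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single decision maker, convexity alone guarantees that a decision based on finitely many scenarios meets a chance constraint. We ask what remains of this principle when $M\ge2$ participants have their own objectives and their own distributions of the uncertainty, so that the decision sought is an equilibrium. The participants control equal shares of $n$ variables in the unit cube. Costs are linear, constraints are jointly convex and 1-Lipschitz, and each participant can always satisfy its own constraint.

For $n\ge80$ and sufficiently small risk $\epsilon$, confidence parameter $\beta$ and constraint tolerance $\gamma$, we prove that the worst-case total number of scenarios is of order $M(n\ln(1/\gamma)+\ln(1/\beta))/\epsilon$. The lower bound covers every procedure, including those that sample adaptively and have unlimited computing power. With zero tolerance and at least 22 variables per participant, we show that an interaction graph admits a finite a-priori sample size if and only if it has no directed cycle.

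**Keywords:** Scenario approach, chance constraints, generalized Nash equilibrium, sample complexity, multi-participant decision making.

## 1 Introduction

We study a decision $x=(x_1,\dots,x_M)$ made by $M\ge2$ participants. Participant $j$ selects $x_j\in[0,1]^k$, so there are $n=Mk$ variables in all. We write $x_{-j}$ for the decisions of the others. Participant $j$ faces an uncertain parameter $\delta_j\in\Delta_j$ with unknown probability $\mathrm{Prob}_j$. The resulting *chance-constrained game* consists of the coupled programs

$$\mathrm{CCG}(\epsilon):\quad \min_{x_j\in[0,1]^k}c_j^Tx_j\quad\text{subject to }\mathrm{Prob}_j\{f_j(x_j,x_{-j},\delta_j)>0\}\le\epsilon,\qquad j=1,\dots,M. \tag{1}$$

For instance, each participant may want the smallest reserve that covers a random loss, where the loss depends on the reserves of the others.

The case of one decision maker is well understood. Consider a linear cost on a compact convex subset of $R^n$, subject to $N$ independent and identically distributed closed convex constraints, called *scenarios*. Suppose that the program is always feasible and that ties are broken lexicographically. The expected violation probability of its solution is then at most $n/(N+1)$ (G. Calafiore and M.C. Campi 2005). Moreover, the violation probability is at most $\epsilon$, with confidence $1-\beta$, whenever

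$$N\ge N(\epsilon,\beta,n)\doteq\frac2\epsilon\ln\frac1\beta+2n+\frac{2n}\epsilon\ln\frac2\epsilon, \tag{2}$$

see (M.C. Campi and G. Calafiore 2004). The exact bound is in (M.C. Campi and S. Garatti 2008). These results involve no margin and no Lipschitz constant, and they hold even when violation probabilities cannot be estimated uniformly in $x$.

Section 2.3 of (M.C. Campi and G. Calafiore 2004) asks how far the scenarios of one participant help the others. It shows that two participants with a *common* objective do help each other, and it leaves aside participants with different objectives. Programs with one objective and several chance constraints are studied further in (G. Schildbach, L. Fagiano and M. Morari 2013).

Different objectives introduce feedback. The scenarios of participant $j$ move $x_j$, the others respond, and their response changes the program of $j$. One therefore cannot freeze $x_{-j}$ and invoke (2). A-priori bounds for games have been obtained under uniqueness or monotonicity assumptions, together with non-degeneracy, in (D. Paccagnan and M.C. Campi 2019) and (F. Fele and K. Margellos 2021). In the absence of such structure, the usual approach is to estimate the whole game uniformly, as in (E. Areyan Viqueira, C. Cousins, E. Upfal and A. Greenwald 2019). These works give sufficient sample sizes. They do not determine what the best possible procedure can achieve.

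### 1.1 Scenario-based games

Fix a tolerance $\gamma>0$ and draw $N$ independent scenarios for each participant. The sampled counterpart of (1) is the *scenario game*

$$\mathrm{SG}_N:\quad\min_{x_j\in[0,1]^k}c_j^Tx_j\quad\text{subject to }f_j(x_j,x_{-j},\delta_j^{(i)})\le\gamma/2,\quad i=1,\dots,N.$$

An equilibrium of $\mathrm{SG}_N$ is a point $x$ that solves all $M$ programs at once. One might hope to save scenarios by selecting the equilibrium carefully, by sampling only the participants who matter, or by abandoning $\mathrm{SG}_N$ altogether. This leads to our question:

> How many scenarios does the best possible procedure need to find a decision that every participant accepts, and when is convexity alone enough to keep this number finite?

Under Assumption 1 below, Theorem 1 gives the worst-case number up to an absolute constant, for $n\ge80$ and small $\epsilon,\beta,\gamma$. Theorem 2 answers the second part in terms of the interaction graph, for $k\ge22$.

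## 2 Scenario-Based Convex Games

A *game* is specified by the data $(\Delta_j,f_j,c_j)_{j=1}^M$. Measurability of the quantities considered is assumed throughout.

**Assumption 1.** *For every $j$ and $\delta\in\Delta_j$, the function $f_j(\cdot,\delta)$ is convex on $[0,1]^n$ and 1-Lipschitz for the maximum norm $|\cdot|_\infty$. For every $x_{-j}$ there is $\xi\in[0,1]^k$ such that $f_j(\xi,x_{-j},\delta)\le0$ for all $\delta\in\Delta_j$.* ⋆

Convexity is required in the entire vector $x$. With a common objective, these constraints would therefore fall under (2).

**Definition 1 (Violation probability).** For $\gamma\ge0$, let $V_j^\gamma(x)\doteq\mathrm{Prob}_j\{f_j(x,\delta_j)>\gamma\}$. ⋆

**Definition 2 ($(\epsilon,\gamma)$-equilibrium).** A point $x\in[0,1]^n$ is an $(\epsilon,\gamma)$-equilibrium if, for every $j$,

(i) $V_j^\gamma(x)\le\epsilon$;

(ii) $c_j^Tx_j\le c_j^T\xi$ for every $\xi\in[0,1]^k$ with $V_j^0(\xi,x_{-j})=0$. ⋆

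Each participant thus gets what a scenario solution gives a single decision maker: a small risk, at a cost no higher than that of robust protection. Every equilibrium of (1), at level $\epsilon$ or at level $0$, satisfies Definition 2. Our lower bounds apply to those stronger notions as well.

**Definition 3 (Procedure).** A *procedure with budget $S$* knows the game but not the probabilities. At most $S$ times, it selects a participant $j$ and receives a fresh scenario from $\mathrm{Prob}_j$. It then returns a point $x$. All its choices may be randomized and may depend on past observations.

The procedure is *reliable* if, for all $\mathrm{Prob}_1,\dots,\mathrm{Prob}_M$, it returns an $(\epsilon,\gamma)$-equilibrium with probability at least $1-\beta$. ⋆

**Theorem 1.** *(a) Let Assumption 1 hold and let $\epsilon,\beta,\gamma\in(0,1)$. Then $\mathrm{SG}_N$ has an equilibrium. If*

$$N\ge\frac1\epsilon\left(n\ln\left\lceil\frac2\gamma\right\rceil+\ln\frac1\beta\right), \tag{3}$$

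*then, with probability at least $1-\beta$, every equilibrium $x$ of $\mathrm{SG}_N$ is an $(\epsilon,\gamma)$-equilibrium and satisfies $\sum_jV_j^\gamma(x)\le\epsilon$.*

*(b) There are absolute constants $c_0,\gamma_0>0$ with the following property. Let $M\ge2$, $n=Mk\ge80$, $0<\epsilon\le1/4$, $0<\beta\le1/16$ and $0<\gamma\le\gamma_0$. There is a game satisfying Assumption 1 for which every reliable procedure has budget*

$$S\ge c_0\,\frac M\epsilon\left(n\ln\frac1\gamma+\ln\frac1\beta\right). \tag{4}$$

⋆

The scenario game uses $MN$ scenarios, so the two bounds match in all five parameters. The proof is in Section 3.

### 2.1 Discussion on main result

Bound (3) comes from a union bound over a grid of the whole cube. Convexity enters only to ensure that an equilibrium exists. Part (b) says that, in the worst case, no procedure improves on this argument by more than a constant factor.

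*Remark 1 (Whose dimension counts).* A participant pays for the variables of everyone. With one variable each, $M$ participants need order $M^2/\epsilon$ scenarios for fixed small $\gamma$ and $\beta$.

Exact knowledge of the other participants does not remove this cost. For $k\ge7$, in the range of part (b), the proof also gives an instance in which only one participant is uncertain. That participant needs $c_0n\ln(1/\gamma)/\epsilon$ scenarios, however small $k$ is compared with $n$. ⋆

*Remark 2 (Information and computation).* Finding fixed points and equilibria is known to require exponentially many function evaluations (M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis 1989, Y. Babichenko 2016). Those results do not give (4), because here a scenario discloses an entire function, which can be evaluated without limit. ⋆

*Remark 3 (Scope).* The constants in part (b) are very small, and the hard scenarios have exponentially long descriptions. We make no lower-bound claim for special classes, such as games in which each scenario is a single linear inequality. ⋆

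### 2.2 When convexity alone is enough

Let $\mathcal H$ be a directed graph on the participants, without self-loops. A game *follows* $\mathcal H$ if, for $i\ne j$, the function $f_j$ depends on $x_i$ only when $i\to j$ is an arc of $\mathcal H$.

**Theorem 2.** *Let $\gamma=0$ and $\epsilon,\beta\in(0,1)$.*

*(a) If $\mathcal H$ has no directed cycle, then every game that follows $\mathcal H$ and satisfies Assumption 1 has a reliable procedure using $\lceil N(\epsilon,\beta/M,k)\rceil$ scenarios per participant.*

*(b) If $\mathcal H$ has a directed cycle and $k\ge22$, then some game that follows $\mathcal H$ and satisfies Assumption 1 has no reliable procedure with finite budget.* ⋆

Already for two participants, no finite budget guarantees even a violation probability of $0.99$ with confidence $0.01$. A-priori bounds for games therefore need structure beyond convexity, whatever method produces the decision. The proof is in Appendix A.1.

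### 2.3 Common versus individual objectives

For comparison, we keep the constraints and give all participants the same objective. The next statement adapts the reweighting method of collaborative learning (J. Chen, Q. Zhang and Y. Zhou 2018, H.L. Nguyen and L. Zakynthinou 2018), a model introduced in (A. Blum, N. Haghtalab, A.D. Procaccia and M. Qiao 2017).

**Proposition 1.** *Let Assumption 1 hold, let $c\in R^n$, and let $\epsilon,\beta,\gamma\in(0,1)$. A total of*

$$O\left(\frac{n/\gamma+M}{\gamma^2\epsilon}\ln\frac{2M}\beta\right)$$

*adaptively drawn scenarios suffices to find, with probability at least $1-\beta$, a point $x$ such that $V_j^\gamma(x)\le\epsilon$ for all $j$ and $c^Tx\le\min\{c^Tx':V_j^0(x')=0\ \forall j\}$.* ⋆

The proof is in Appendix A.2. For fixed small $\gamma$ and $\beta$, a common objective thus costs $O(n\ln M/\epsilon)$ scenarios, while individual objectives cost $\Theta(nM/\epsilon)$ in the worst case. The saving from mutual help is almost a factor $M$, and it can be lost entirely when the objectives differ.

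## 3 Technical preliminaries and proof of Theorem 1

The lower bound hides an ordering of exponentially many labels. A scenario reveals each of the consecutive pairs assigned to its participant with probability $2\epsilon$. With too few scenarios, the ordering breaks into fragments and its last label cannot be identified. We build a convex game in which every $(\epsilon,\gamma)$-equilibrium identifies that label.

### 3.1 Preliminaries

**A hidden ordering.** Split the labels $1,\dots,T$ into $G$ known classes of size $L$, so that $T=GL$. Let $\pi$ be a permutation of these labels, and put $\pi(0)=0$. The *links* of $\pi$ are the pairs $(\pi(t-1),\pi(t))$, $t=1,\dots,T$, and $\delta_\pi$ denotes the set of all links. The class of a link is the class of its second entry. A *sample of class $\ell$* contains each link of that class independently with probability $p\in(0,1)$.

**Lemma 1.** *Let $\pi$ be uniformly random. A procedure that draws at most $S$ samples, choosing their classes adaptively, guesses $\pi(T)$ with probability at most*

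$$\frac4{L(1-p)^{2S/G}}.$$

⋆

**Proof.** Put $N'=\lfloor2S/G\rfloor$. Let $E_\ell$ be the event that the guess is correct and at most $N'$ samples of class $\ell$ are drawn. In every run, at least half the classes are sampled at most $N'$ times. The success probability is therefore at most $(2/G)\sum_\ell\Pr(E_\ell)$.

Fix $\ell$. Disclose all links of the other classes and the first $N'$ samples of class $\ell$. This suffices to simulate the procedure until it asks for a further sample of class $\ell$.

Let $U$ be the set of labels of class $\ell$ whose incoming link has not been disclosed. Index the sampling coins by the second entries of the links, so that they are independent of $\pi$. Then $|U|$ is binomial with parameters $L$ and $\bar p=(1-p)^{N'}$.

The disclosed links form $|U|+1$ disjoint chains, some possibly consisting of a single label. One begins at $0$ and the others begin at the elements of $U$. The compatible permutations are the $|U|!$ ways to arrange the latter chains after the first, and they are equally likely given the disclosed data. Any guess is thus correct with conditional probability at most $1/\max\{|U|,1\}\le2/(|U|+1)$.

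Since $E[1/(|U|+1)]\le1/((L+1)\bar p)$, we obtain $\Pr(E_\ell)\le2/(L\bar p)$. The claim follows. ⋆

For the rest of this subsection, fix integers $d\ge G\ge1$ and a number $0<r\le10^{-9}$. Set $L=\lceil r^{-d/3}\rceil$.

**A network of bounded degree.** Introduce nodes $(u,v)^+$ for $0\le u,v\le T$, and $(u,v)^-$ for $0\le u\le T$, $1\le v\le T$. For $v\ge1$, consider the walk

$$(u,0)^+\to(u,1)^+\to\dots\to(u,v)^+\to(u,v)^-\to(u+1,v)^-\to\dots\to(T,v)^-\to(v,0)^+.$$

The network consists of all arcs of these walks. It does not depend on $\pi$, and each node lies on at most three arcs.

Call both nodes and arcs *pieces*. The *route* of $(u,v)$ is the set of pieces of the above walk, with its initial node omitted. The origin $o=(0,0)^+$ and the routes of the links of $\pi$ form a simple directed path $\mathcal P_\pi$, which ends at $(\pi(T),0)^+$.

Two distinct pieces *touch* if they have a node in common. A piece touches at most six others. We can therefore color all pieces with seven colors so that touching pieces have different colors.

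**Embedding the path.** Turning a path into a map whose approximate fixed points lie near its end is an idea of (M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis 1989). The use of codes and a normalized Euclidean norm comes from (A. Rubinstein 2016). We need a version that is a sum over pieces, and we construct it in full.

Assign to each node $v$ a codeword $\theta_v\in[-1,1]^d$, so that distinct codewords are at Euclidean distance at least $4r\sqrt d$. To see that this is possible, note that a ball of this radius has volume at most $(17r)^d$. A maximal separated set thus has at least $(9r)^{-d}$ points, while the number of nodes is at most

$$2(T+1)^2\le18d^2r^{-2d/3}\le(9r)^{-d}.$$

Consider points $y=(w,q)\in[-1,1]^{2d}\times[-1,1]^2$, with norms $\|w\|=|w|_2/\sqrt d$ and $\|y\|^2=\|w\|^2+|q|_2^2$. Let $\Sigma=\{q:|q|_\infty=1/2\}$. Its closed upper and lower halves meet at the two *joints* $(\pm1/2,0)$.

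To each piece $P$ attach a map $\omega_P:[-1,1]\to[-1,1]^{2d}$ and a set $B_P\subset R^2$.

- For a node $v$, let $\omega_v\equiv(\theta_v,\theta_v)$. If $v\ne o$, let $B_v$ be the upper half of $\Sigma$. Let $B_o=\{-1/2\}\times[0,1]$.
- For an arc $P$ from $u$ to $v$, let $B_P$ be the lower half of $\Sigma$. Let $\omega_P(t)$ equal $(\theta_u,\theta_u)$ for $t\le-1/4$, $(\theta_u,\theta_v)$ at $t=0$, and $(\theta_v,\theta_v)$ for $t\ge1/4$. Interpolate linearly in between.

An arc thus meets its tail at the left joint and its head at the right joint. For $t\le0$, the first half of $\omega_P(t)$ is the codeword of the tail. For $t\ge0$, the second half is the codeword of the head. Consequently,

$$\|\omega_P(t)-\omega_Q(t)\|\ge4r\quad\text{for all }t \tag{5}$$

whenever the distinct pieces $P,Q$ do not touch, or are both arcs of $\mathcal P_\pi$.

Put $\rho_P(q)=|q|_\infty-1/2$ for $P\ne o$, and $\rho_o(q)=-1/2-q_1$. Writing $t_+=\max\{t,0\}$, define

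$$D_P(y)=\max\{\|w-\omega_P(q_1)\|,\ \mathrm{dist}_\infty(q,B_P)\},\qquad\lambda_P=(1-D_P/r)_+,\qquad\mu=(4q_2-3)_+,$$

$$\varphi_P(y)=\big(\omega_P(q_1)-w,\ \rho_P(q),\ -2r\big),\qquad\varphi_*(y)=\big(\mu(\omega_o-w),\ \mu\rho_o(q),\ r\big),$$

$$F_\pi=\varphi_*+\sum_{P\in\mathcal P_\pi}\lambda_P\varphi_P.$$

Let $\Pi$ denote coordinatewise projection onto $[-1,1]$.

**Lemma 2.** *If $\|\Pi(y+F_\pi(y))-y\|\le r/100$, then $\|w-\omega_v\|\le r$ for the last node $v$ of $\mathcal P_\pi$.* ⋆

**Proof.** Call $P\in\mathcal P_\pi$ *active* if $\lambda_P(y)>0$. Also call $o$ active if $\mu>0$. Put $\Lambda=\sum_{P\in\mathcal P_\pi}\lambda_P(y)$, $\kappa=\Lambda+\mu$ and $\eta=r/100$.

We first show that all active pieces have the same $\omega_P(q_1)$ and $\rho_P(q)$. If $\mu>0$, only $o$ is active. Otherwise, by (5), at most one node and one arc are active.

If both are active, then $q$ is within $r$ of a joint, which is the left joint if the node is $o$. Their functions $\rho$ agree there. Moreover, $\omega$ of the arc equals $\omega$ of one of its endpoints there, and by (5) that endpoint is the active node.

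It follows that $\kappa\le2$ and that, for any active $P$,

$$F_\pi(y)=\big(\kappa(\omega_P(q_1)-w),\ \kappa\rho_P(q),\ r(1-2\Lambda)\big). \tag{6}$$

The expression for the last coordinate is valid even if no piece is active.

Consider this last coordinate. If $\Lambda>1/2$, it lies in $[-3r,0)$ and $q_2>-1/2-r$. The projection then has no effect on it, so $\Lambda\le0.505$. If $\Lambda<0.49$, it exceeds $\eta$. This forces $1-q_2\le\eta$, and hence $\mu\ge1-4\eta$. In all cases,

$$\Lambda\le0.505,\qquad\kappa\ge1/3. \tag{7}$$

In particular, there is an active piece $P$. For $t,t'\in[-1,1]$ we have

$$|\Pi(t+\kappa(t'-t))-t|\ge\min\{\kappa,1\}\,|t'-t|.$$

Together with (6), this gives $\|w-\omega_P(q_1)\|\le3\eta$. If $P=o$, it also gives $|\rho_P(q)|\le3\eta$. If $P\ne o$, then $|q_1|\le1/2+r$ and $|\kappa\rho_P(q)|\le2r$. The projection then has no effect on the coordinate $q_1$, and again $|\rho_P(q)|\le3\eta$.

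There is thus a point $q'$ with $\rho_P(q')=0$ and $|q-q'|_\infty\le3\eta$. For $P=o$, take $q'=(-1/2,q_2)$.

No piece $Q\in\mathcal P_\pi$ can satisfy both $\omega_Q(q_1)=\omega_P(q_1)$ and $q'\in B_Q$, since then $\lambda_Q\ge0.97$, contrary to (7). In particular, $q'\notin B_P$.

If $P\ne o$, it follows that $q'$ lies in the other half of $\Sigma$. If $P=o$, it follows that $-r<q_2<0$, so $q'$ lies in the lower half. In both cases $q$ is within $r$ of a joint. A piece of $\mathcal P_\pi$ meeting $P$ at that joint would satisfy both forbidden conditions. This includes the origin, since $B_o$ coincides with the upper half of $\Sigma$ near the left joint.

Hence no such piece exists, and $P$ must be the last node. ⋆

The next lemma confines all dependence on $\pi$ to seven scalar functions. This allows one participant, or at most seven, to hold everything that is known about a class of links.

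Let $\Delta$ be the finite collection of all sets of pairs $(u,v)$ with $0\le u\le T$ and $1\le v\le T$. Put $m=2d+9$. For $s\in R^m$, define the Euclidean norms

$$\|s\|^2=\frac1d\sum_{i\le2d}s_i^2+\sum_{i>2d}s_i^2,\qquad|s|_{(i)}^2=\frac{\|s\|^2+s_i^2}{192}.$$

Note that $|s|_{(i)}\le|s|_\infty/4$.

**Lemma 3.** *There are an absolute constant $K$ and a map $g:[0,1]^m\times\Delta\to R^m$, independent of $\pi$, such that:*

*(a) $1/8\le\sigma_i+g_i(\sigma,\delta)\le3/8$, and $g_i(\cdot,\delta)$ is $(K/r)$-Lipschitz for $|\cdot|_{(i)}$;*

*(b) only the last seven components depend on $\delta$, and $g_i(\sigma,\delta\cup\delta')=\max\{g_i(\sigma,\delta),g_i(\sigma,\delta')\}$;*

*(c) a fixed rule recovers $\pi(T)$ from any $\sigma$ with $\|g(\sigma,\delta_\pi)\|\le r/1600$.* ⋆

**Proof.** Let $\chi_P=\min\{1,(2-D_P/r)_+\}$. For each color $h$, let $\Phi_h=\sum\chi_P\varphi_P$, where the sum runs over all pieces of color $h$ in the network. By (5), at most one of these $\chi_P$ is positive at any point. In particular, $\|\Phi_h\|\le4r$.

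Let $\Lambda_h(y,\delta)$ be the largest $\lambda_P(y)$ among the pieces of color $h$ that equal $o$ or lie on the route of a pair in $\delta$. Set it to zero if there are no such pieces. Since $\chi_P=1$ wherever $\lambda_P>0$,

$$F_\pi(y)=\varphi_*(y)+\sum_{h=1}^7\Lambda_h(y,\delta_\pi)\Phi_h(y). \tag{8}$$

For $s=(y,z)\in[-1,1]^m$, with $z\in[-1,1]^7$, put

$$\Psi(s,\delta)=\Big(\Pi\big(y+\varphi_*(y)+\textstyle\sum_hz_h\Phi_h(y)\big),\ \Lambda_1(y,\delta),\dots,\Lambda_7(y,\delta)\Big).$$

With scalars added coordinatewise, define

$$s(\sigma)=\Pi(8\sigma-2),\qquad g(\sigma,\delta)=\frac{\Psi(s(\sigma),\delta)+2}8-\sigma.$$

Property (b) and the bounds in (a) are immediate.

The function $D_P$ is 9-Lipschitz for $\|\cdot\|$, so $\lambda_P$ and $\chi_P$ are $(9/r)$-Lipschitz. The $i$-th components of $\varphi_P$ and $\varphi_*$ are bounded, and Lipschitz for $|\cdot|_{(i)}$, with absolute constants. Maxima and projections preserve a common Lipschitz constant. A sum in which at most one term is nonzero at each point at most doubles it. This proves (a).

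Under the hypothesis of (c), the point $s=s(\sigma)$ satisfies $\|\Psi(s,\delta_\pi)-s\|\le r/200$. In particular, $|z_h-\Lambda_h(y,\delta_\pi)|\le r/200$ for each $h$. By (8),

$$\|\Pi(y+F_\pi(y))-y\|\le(1+28r)\,r/200\le r/100.$$

By Lemma 2 and (5), the node $v$ for which $\omega_v$ is nearest to $w$ is $(\pi(T),0)^+$. ⋆

### 3.2 Proof of Theorem 1

**Part (a).** The feasible set of participant $j$ in $\mathrm{SG}_N$ is convex and compact, and has closed graph in $x_{-j}$. By Assumption 1 it always contains a strictly feasible point, so it is also lower semicontinuous in $x_{-j}$. Berge's maximum theorem and Kakutani's fixed point theorem give an equilibrium, as in (G. Debreu 1952).

The set $\{x:V_j^0(x)=0\}$ has a countable dense subset. By continuity, it is almost surely contained in every sampled set $\{x:f_j(x,\delta_j^{(i)})\le0\}$. Thus, almost surely, every equilibrium of $\mathrm{SG}_N$ satisfies condition (ii).

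Condition (i) follows from a covering argument of the kind used in (J. Luedtke and S. Ahmed 2008). Take a grid of $\lceil2/\gamma\rceil^n$ points that comes within $\gamma/4$ of every point of the cube. If $x$ is an equilibrium and $x'$ is a nearest grid point, then

$$f_j(x',\delta_j^{(i)})\le3\gamma/4\quad\text{for all }i,j,\qquad V_j^\gamma(x)\le V_j^{3\gamma/4}(x').$$

A fixed $x'$ with $\sum_jV_j^{3\gamma/4}(x')>\epsilon$ satisfies all these sampled inequalities with probability at most $e^{-\epsilon N}$. A union bound and (3) finish the proof of (a).

**Part (b).** We proceed in five steps.

*Step 1: Making the functions convex.* Set

$$d=\lfloor n/20\rfloor,\qquad G=\lceil M/100\rceil,\qquad r=\gamma^{1/8},\qquad A=r^{-5},\qquad p=2\epsilon.$$

Since $n\ge80$, we have $G\le d$ and $n\le25d$. For small $\gamma_0$, Lemma 3 applies. We use the sup-convolution (J.-M. Lasry and P.-L. Lions 1986)

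$$\hat g_i(\sigma,\delta)=\max_{\tau\in[0,1]^m}\big\{g_i(\tau,\delta)-A|\sigma-\tau|_{(i)}^2\big\}.$$

It inherits property (b) of Lemma 3. By property (a), $|g_i|\le1$, $|\hat g_i|\le1$ and

$$g_i\le\hat g_i\le g_i+\zeta,\qquad\zeta\doteq\frac{K^2}{4Ar^2}=\frac{K^2r^3}4. \tag{9}$$

Let $Q_i(\sigma)=1/8+|\sigma|_{(i)}^2\in[1/8,3/16]$. Expanding the square shows that $Q_i+\hat g_i/A$ is a maximum of affine functions of $\sigma$. Both this function and $Q_i$ are convex and $(1/8)$-Lipschitz for $|\cdot|_\infty$.

*Step 2: The game.* For $i=1,\dots,m$, introduce variables $\sigma_i,a_i,b_{i\ell}\in[0,1]$. For the last seven indices $i$, let $\ell=1,\dots,G$, and call these $b_{i\ell}$ the *uncertain variables*. For the other indices, let $\ell=1$ only. Each variable has one rule:

$$\begin{aligned}
a_i&\ge\tfrac12-\sigma_i+Q_i(\sigma),\\
b_{i\ell}&\ge2\big(Q_i(\sigma)+\hat g_i(\sigma,\delta)/A\big),\\
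\sigma_i&\ge\tfrac12-a_i+\tfrac12\max_\ell b_{i\ell}.
\end{aligned} \tag{10}$$

Distribute the variables $\sigma_i$ among the first $\lfloor M/2\rfloor$ participants, and the variables $a_i,b_{i\ell}$ among the rest. There is room, because

$$2d+9\le n/3,\qquad4d+11+7G\le0.27n+18\le n/2.$$

If $G>1$, then $7G\le M/2$, and we give the uncertain variables to distinct participants. Every unused variable receives the rule that it be nonnegative. No right-hand side involves a variable belonging to the owner of that rule.

Let $\Delta_j=\Delta$. Let $f_j$ be one third of the largest difference between the right and left sides among the rules of participant $j$. Every right side is convex, $(3/2)$-Lipschitz and at most $1$. Hence Assumption 1 holds, with $\xi=(1,\dots,1)$.

Give cost coefficient $1$ to the variables in (10) with $i>2d$, and coefficient $1/k$ to all other variables. A participant owns at most 18 variables of the first kind, so its coefficients sum to at most 19.

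The game does not depend on $\pi$. The permutation enters only through the probabilities. If participant $j$ owns an uncertain variable $b_{i\ell}$, let its scenario be a sample of class $\ell$. This is consistent, since no participant owns uncertain variables of two classes. For all other participants, let $\delta_j=\emptyset$.

*Step 3: Every $(\epsilon,\gamma)$-equilibrium reveals $\pi(T)$.* Fix such an equilibrium. For a scalar variable $\xi$, let $\xi^*$ be the positive part of the largest value that the right side of its rule takes with positive probability.

By property (b) of Lemma 3, this largest value is attained with probability at least $p>\epsilon$. Indeed, for an uncertain variable it suffices that one maximizing link be sampled. Condition (i) therefore gives $\xi\ge\xi^*-3\gamma$.

The values $\xi^*$ form a robustly feasible deviation for their owner. Condition (ii) gives $\sum c_\xi(\xi-\xi^*)\le0$, where the sum runs over the variables of one participant. Hence

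$$\sum c_\xi|\xi-\xi^*|\le2\cdot19\cdot3\gamma=114\gamma. \tag{11}$$

Let $\nu_i$ be the largest error $|\xi-\xi^*|$ among $\sigma_i$, $a_i$ and the $b_{i\ell}$. By (11),

$$\nu_i\le114\gamma\quad(i>2d),\qquad\sum_{i\le2d}\nu_i\le114n\gamma\le2850d\gamma. \tag{12}$$

From now on, evaluate $g_i$ and $\hat g_i$ at $(\sigma,\delta_\pi)$. We have

$$a_i^*=(1/2-\sigma_i+Q_i)_+,\qquad\max_\ell b_{i\ell}^*=2(Q_i+\hat g_i/A).$$

Substituting these into the third rule of (10) gives

$$\Big|\sigma_i-\big(\min\{\sigma_i,\tfrac12+Q_i\}+\hat g_i/A\big)_+\Big|\le3\nu_i. \tag{13}$$

We claim that

$$|g_i|\le3A\nu_i+\zeta. \tag{14}$$

This is trivial if $3\nu_i\ge1/8$, since $A\ge8$. Assume $3\nu_i<1/8$.

- *Upper bound.* If $\sigma_i>1/2+Q_i$, then $g_i<0$ by Lemma 3(a). Otherwise (13) gives $g_i\le\hat g_i\le3A\nu_i$.
- *Lower bound.* If $\sigma_i\le1/8$, then $g_i\ge0$ by Lemma 3(a). Otherwise the positive part in (13) is nonzero. Then $\hat g_i\ge-3A\nu_i$, and (9) applies.

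This proves (14). Using $g_i^2\le|g_i|$ and (12), we obtain

$$\|g\|^2\le12000A\gamma+11\zeta\le(12000+3K^2)r^3.$$

The right side is at most $(r/1600)^2$ for all $r\le r_0$, where $r_0\le10^{-9}$ is an absolute constant. Take $\gamma_0=r_0^8$. By Lemma 3(c), the equilibrium reveals $\pi(T)$.

*Step 4: Counting scenarios.* A reliable procedure now guesses $\pi(T)$ with probability at least $1/2$. Each scenario it draws is either empty or one sample of one class. Lemma 1 gives $L(1-2\epsilon)^{2S/G}\le8$. Since $1-2\epsilon\ge e^{-4\epsilon}$,

$$S\ge\frac G{8\epsilon}\ln\frac L8\ge\frac{Gd}{32\epsilon}\ln\frac1r\ge\frac{Mn}{640000\,\epsilon}\ln\frac1\gamma. \tag{15}$$

For the claim in Remark 1, take $G=1$ instead and give all seven uncertain variables to one participant. The first two inequalities in (15) are unchanged.

*Step 5: The confidence term.* Consider a second game, with $\Delta_j=\{0,1\}$, $f_j(x,\delta)=\delta-x_{j,1}$ and cost $x_{j,1}$. Suppose first that all scenarios equal $0$. By condition (ii), a reliable procedure returns $x_{j,1}=0$ for all $j$ with probability at least $1/2$.

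In every run, at least half the participants are sampled at most $2S/M$ times. So, for some $j$, there is probability at least $1/4$ that $x_{j,1}=0$ and $j$ is sampled at most $2S/M$ times.

Now change only $\mathrm{Prob}_j$, so that $\mathrm{Prob}_j\{1\}=2\epsilon$. The same event has probability at least $\frac14(1-2\epsilon)^{2S/M}$, and on this event condition (i) fails. Therefore $\beta\ge\frac14e^{-8\epsilon S/M}$. As $\beta\le1/16$,

$$S\ge\frac M{16\epsilon}\ln\frac1\beta. \tag{16}$$

Choosing the game that gives the larger of (15) and (16) proves (4). ⋆

## 4 A numerical example

Suppose that $M=100$ participants each minimize a reserve $x_j\in[0,1]$, which should cover a loss $h_j(x_{-j},\delta_j)\in[0,1]$. If each loss is convex and 1-Lipschitz in $x_{-j}$, then $f_j=(h_j-x_j)/2$ satisfies Assumption 1. Take $\epsilon=0.01$ and $\beta=0.001$.

If each loss depends only on participants with a smaller index, Theorem 2(a) prescribes 3365 scenarios per participant, with no tolerance. For unrestricted dependence and $\gamma=0.01$, bound (3) prescribes 53674 scenarios per participant.

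Our lower-bound constants do not certify this particular figure. They do show that its linear growth in $M$ and in $\ln(1/\gamma)$ cannot be avoided over the class of Assumption 1.

## A Proofs of the remaining results

### A.1 Proof of Theorem 2

**Part (a).** Process the participants in a topological order of $\mathcal H$. Each solves its own scenario program, with constraints $f_j\le0$ and the earlier decisions fixed. This program is feasible by Assumption 1.

The earlier decisions are independent of the scenarios of participant $j$, and the later ones do not enter $f_j$. Apply (2) conditionally, with $k$ variables and confidence parameter $\beta/M$. A union bound gives condition (i). Condition (ii) holds almost surely, as in the proof of Theorem 1(a).

**Part (b).** Use the construction of Section 3.2 with $d=G=1$, $p=(1+\epsilon)/2$, an arbitrary $r\le r_0$, and $A=r^{-5}$. There are 11 variables $\sigma_i$ and 22 variables $a_i,b_{i1}$.

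Let $j_1\to\dots\to j_t\to j_1$ be a directed cycle. Give $\sigma$ to $j_1$. Give each intermediate participant a copy of $\sigma$, with the rule that it be coordinatewise at least the preceding copy. Give all $a_i,b_{i1}$ to $j_t$, whose rules read the last copy. All other variables are unused. This game follows $\mathcal H$ and satisfies Assumption 1.

Since $\gamma=0$, the argument for (11) shows that all errors vanish. The copies therefore equal $\sigma$, and (14) gives $\|g\|^2\le11\zeta\le(r/1600)^2$. Every $(\epsilon,0)$-equilibrium thus reveals $\pi(T)$. By Lemma 1, reliability with budget $S$ requires

$$1-\beta\le4r^{1/3}(1-p)^{-2S}.$$

For any fixed $S$, this fails when $r$ is small.

The layout of the variables and the costs do not depend on $r$. We may therefore make $r\in\{r_0,r_0/2,r_0/3,\dots\}$ part of the uncertain parameter. This gives a single game for which every finite budget fails. ⋆

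### A.2 Proof of Proposition 1

By Assumption 1 and Kakutani's theorem, some point satisfies all constraints for all parameter values. In particular, $f_j\le1$ on the cube. Put

$$N_1=\lceil2/(\gamma\epsilon)\rceil,\qquad N_2=\lceil16nN_1/\gamma\rceil,\qquad R=\lceil32\ln(2M/\beta)/\gamma\rceil.$$

Start with weights $W_j=1$. In each round $t=1,\dots,R$:

1. Draw $N_2$ scenarios, choosing the participant for each independently with probability proportional to $W_j$. Let $x^t$ minimize $c^Tx$ subject to these constraints, with lexicographic tie-breaking.
2. Draw $N_1$ fresh scenarios from every participant. Double $W_j$ if $x^t$ violates one of those of participant $j$.

The expected violation probability of $x^t$ under the current mixture is at most $n/(N_2+1)$. Hence, in conditional expectation, $\sum_jW_j$ grows by a factor of at most $1+\gamma/16$ per round.

Call round $t$ *bad* for $j$ if $V_j^0(x^t)>\gamma\epsilon/2$, and let $Z_j$ count these rounds. In a bad round, $W_j$ doubles with probability at least $1/2$. Thus $(4/3)^{Z_j}/W_j$ is a supermartingale.

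By Markov's inequality, with probability at least $1-\beta$ the final values satisfy

$$\sum_jW_j\le\frac{2M}\beta e^{\gamma R/16},\qquad(4/3)^{Z_j}\le\frac{2M}\beta W_j\quad\text{for all }j.$$

On this event, $Z_j\le8\ln(2M/\beta)+\gamma R/4\le\gamma R/2$.

Return $\bar x=R^{-1}\sum_tx^t$. By convexity,

$$f_j(\bar x,\delta)\le\frac\gamma2+\frac1R\,\#\{t\text{ not bad for }j:\ f_j(x^t,\delta)>0\}.$$

The last term has $\mathrm{Prob}_j$-mean at most $\gamma\epsilon/2$, so $V_j^\gamma(\bar x)\le\epsilon$. Almost surely, every $x^t$ costs no more than the robust optimum, and the same then holds for $\bar x$. ⋆
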